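# THE SUPPORTING HYPERPLANE METHOD WITH A MOVING INTERIOR POINT: ITERATION BOUNDS FOR NORMAL PROBABILISTIC AND QUADRATIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prékopa and Szántai computed optimal reservoir capacities by Veinott's supporting hyperplane method, moving the interior point by a fraction $\beta$ towards each new boundary point. We prove that a suitable constant $\beta$ gives this method a polynomial iteration bound, provided that function values and gradients are exact. Take $n$ variables, linear constraints, one probabilistic constraint with an additive nondegenerate normal random vector, and $\beta=1/(100n)$. Then relative accuracy $\varepsilon$ is reached in $O(n^2[\Delta^2\log^2(1/\varepsilon)+\log(n\Lambda)])$ iterations. Here $\Delta$ is the diameter of the design region in standard deviations and $\Lambda$ measures the quality of the starting point. For a convex quadratic constraint the bound is $O(n^2\log(\Lambda/\varepsilon))$. In contrast, if ties in the linear programs are broken unfavourably, then already on a ball $\beta=0$ needs exponentially many iterations and $\beta=0.5$ may converge to a nonoptimal point. We also prove that the empirical rule $\beta_r=1/(r+1)$ converges on every bounded convex problem with an interior starting point.

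**Keywords:** Stochastic Programming, Cutting Plane Methods, Iteration Complexity, Logconcavity.

## 1 Formulation of the problem

We consider the problem

$$
\begin{aligned}
&\text{minimize } g_0(x)\\
&\text{subject to } g_i(x)\ge 0,\quad i=1,\dots,s,\qquad x\in P^1 .
\end{aligned}\tag{1.1}
$$

Here $P^1\subset\mathbb R^n$ is a bounded convex polyhedron with interior points, and $g_0$ is convex and continuous. The functions $g_1,\dots,g_s$ are concave and differentiable in a neighbourhood of $P^1$. A point $z^1\in P^1$ with $g_i(z^1)>0$, $i=1,\dots,s$, is given. We scale the constraints so that $g_i(z^1)=1$.

Our main example is the *normal probabilistic constraint*

$$
h(x)=\mathbb P(Tx+\xi\in S)\ge p,\tag{1.2}
$$

where $0<p<1$, $T$ is a matrix, $\xi$ has a nondegenerate normal distribution and $S$ is a convex set with interior points. We write it as $g(x)\ge0$, with $g=\log(h/p)/\log(h(z^1)/p)$. Joint constraints $\mathbb P(Tx\ge\xi)\ge p$ are of this type. So is the reliability constraint of the flood control model of Prékopa and Szántai [12], if the inputs are nondegenerate normal and each reservoir has a local inflow.

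The $r$th iteration of the supporting hyperplane method has three steps.

**Step 1.** Find any minimizer $x^r$ of $g_0$ on $P^r$. If $x^r$ is feasible for (1.1), it is optimal and we stop.

**Step 2.** Let $\lambda_r$ be the largest $\lambda\in[0,1]$ for which $z^r+\lambda(x^r-z^r)$ is feasible, and call this point $y^r$. Put

$$
P^{r+1}=\{x\in P^r \mid g_i(y^r)+\nabla g_i(y^r)(x-y^r)\ge0,\ i=1,\dots,s\}.
$$

**Step 3.** With a prescribed $0\le\beta_r<1$, put

$$
z^{r+1}=z^r+\beta_r(y^r-z^r).\tag{1.3}
$$

For $s=1$ this is the method of Veinott [17] in the form used in [12]. For $s>1$ we add one cut for every constraint, as Topkis [15] does.

The computable gap $\Gamma_r=g_0(z^r)-g_0(x^r)$ bounds the error in objective value of both feasible points $z^r$ and $y^r$. Since $g_0$ is convex and $g_0(x^r)$ is nondecreasing, we have

$$
\Gamma_{r+1}\le(1-\beta_r\lambda_r)\Gamma_r .\tag{1.4}
$$

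The difficulty is that $z^r$ may approach the boundary, and then $\lambda_r$ may become very small. Prékopa and Szántai report that with $\beta_r=0.5$ their computation stalled near the boundary, and that $\beta_r=1/(r+1)$ worked better. They give no analysis of either choice.

Veinott proved convergence for a fixed interior point. That version is Kelley's method [8] applied to a gauge function, as Serrano, Schwarz and Gleixner [14] showed, and Kelley's method can need exponentially many iterations [10, Section 3.3.2]. Methods of this kind are nevertheless widely used. Examples are the in-out separation of Ben-Ameur and Neto [3] and the mixed-integer algorithm of [9].

The known complexity bounds concern algorithms which choose their trial points differently. Vaidya's method [16] computes volumetric centres. The method of Dadush, Hojny, Huiberts and Weltge [5] works in the cone of valid inequalities and has a bound of order $1/\varepsilon^2$. Fábián [6] analyses an inner approximation scheme for maximizing normal probabilities. We know of no earlier bound polynomial in $n$ for Steps 1–3, even when the feasible set is a ball.

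We prove the following results for $0<\varepsilon\le1/2$. The numbers $\Lambda$ and $\Delta$ are defined in Section 2.

* Let $\beta_r=1/(100ns^2)$. Then $\Gamma_r\le\varepsilon\Gamma_1$ is reached in $O(n^2s^4\log(\Lambda/\varepsilon))$ iterations for quadratic constraints, and in $O(n^2s^4[\Delta^2\log^2(1/\varepsilon)+\log(ns\Lambda)])$ iterations for normal probabilistic constraints (Theorem 6).
* If $\beta_r\to0$ and $\sum\beta_r=\infty$, the method converges without any smoothness assumption. For the rule of [12] the gap is at most $r^{-1+o(1)}$ (Theorem 8).
* On a ball, with an unfavourable choice among the minimizers in Step 1, $\beta_r=0$ is exponentially slow, and every constant $\beta_r\ge\sqrt{2/(n-2)}$ can fail to approach the optimum (Section 4).

All line searches and gradients are assumed to be exact, so simulation errors are not treated. The bounds do not improve on the number of function evaluations in [16]. They show that the averaging (1.3) alone removes the exponential behaviour of the classical method on these two classes of problems.

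## 2 Mathematical properties of the constraining functions

We use the following theorem of Prékopa.

**THEOREM 1.** [11]. *If $f(x,y)$ is a logconcave function of $(x,y)$, then $\int f(x,y)\,dy$ is a logconcave function of $x$.*

In particular, $h$ in (1.2) is logconcave. It is also positive and infinitely differentiable.

Let $|\cdot|$ be the Euclidean norm, $\|\cdot\|$ the norm whose unit ball is $P^1-P^1$, and $\|\cdot\|_*$ the dual of the latter. For a concave function $g$, the error of the linearization at $y$ is

$$
D(x,y)=g(y)+\nabla g(y)(x-y)-g(x)\ge0 .
$$

The following two conditions are to hold for each of $g=g_1,\dots,g_s$.

**CONDITION 1.** At every feasible point $y$ we have $g(y)\le\Lambda$ and $\|\nabla g(y)\|_*\le\Lambda$.

**CONDITION 2.** With constants $\kappa,\eta\ge0$, we have for all $x,y\in P^1$

$$
D(x,y)\ge e^{-\kappa\|x-y\|}D(y,x)-\eta .
$$

The first condition only fixes the scale, and it implies $\Lambda\ge1$. The second says that $D$ is nearly symmetric. A quadratic function satisfies it with $\kappa=\eta=0$.

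A probability function may be almost flat in some directions. To verify Condition 2 for it, we show that its third derivative is small wherever its second derivative is small.

**THEOREM 2.** *Let $\xi$ be a standard normal vector, $S$ a convex set with interior points, $w$ a vector and $v$ a unit vector. Then $\varphi(t)=-\log\mathbb P(w+tv+\xi\in S)$ satisfies*

$$
0\le\varphi''\le1,\qquad \varphi'^2\le2\varphi,\qquad 
|\varphi'''|\le\varphi''\sqrt{8\log(1/\varphi'')}.\tag{2.1}
$$

*The last expression is understood to be zero when $\varphi''=0$.*

**PROOF.** Integrating first over the component of $\xi$ orthogonal to $v$, we obtain

$$
e^{-\varphi(t)}=\frac1{\sqrt{2\pi}}\int\rho(x)e^{-(x-t)^2/2}\,dx ,
$$

where $0\le\rho\le1$ and $\rho$ is logconcave by Theorem 1. Convolution with a normal density preserves these two properties. As the variance of that density tends to zero, the corresponding $\varphi$ converges together with its derivatives. We may therefore assume that $\rho$ is positive and has a bounded continuous derivative.

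Fix $t$. Let $X$ have the density $f$ proportional to the integrand, and put $Y=X-EX$. Differentiation gives

$$
\varphi''(t)=1-EY^2,\qquad \varphi'''(t)=-EY^3.
$$

Define the Stein kernel $k$ by $k(x)f(x)=\operatorname{Cov}(X,\mathbf 1_{X>x})$. The bound $0\le k\le1$ is known (see [13]), and we recall the argument. Put $U=-f'/f$. The function $U(x)-x$ is nondecreasing, and two nondecreasing functions of $X$ have nonnegative covariance. Hence

$$
0\le k(x)f(x)\le\operatorname{Cov}(U(X),\mathbf 1_{X>x})=f(x).
$$

Integration by parts gives $E[Y\psi(Y)]=E[k(X)\psi'(Y)]$ for polynomial and exponential functions $\psi$. Choosing $\psi(Y)=Y$ and $\psi(Y)=Y^2$, we find

$$
\varphi''=E[1-k(X)],\qquad \varphi'''=2E[(1-k(X))Y].\tag{2.2}
$$

Choosing $\psi(Y)=e^{aY}$, we see that $M(a)=Ee^{aY}$ satisfies $|M'(a)|\le|a|M(a)$. Thus $M(a)\le e^{a^2/2}$.

By (2.2) we have $0\le\varphi''\le1$, and $\varphi''=0$ implies $\varphi'''=0$. If $\varphi''>0$, then $a=\varphi'''/(2\varphi'')$ is the mean of $Y$ with respect to the probability weight $(1-k(X))/\varphi''$. Jensen's inequality gives

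$$
e^{a^2}\le \frac{E[(1-k(X))e^{aY}]}{\varphi''}\le\frac{e^{a^2/2}}{\varphi''},
$$

which is the last inequality in (2.1). Finally,

$$
0\le\varphi(t-\varphi'(t))\le\varphi(t)-\varphi'(t)^2/2 .\qquad\square
$$

**THEOREM 3.** *Let $g$ be concave and three times continuously differentiable. Let $l>0$ and $\varphi(t)=-g(y+t(x-y)/l)$. If $|\varphi'''|\le c(\varphi''+\nu)$ on $[0,l]$, where $c,\nu\ge0$, then*

$$
D(x,y)\ge e^{-cl}D(y,x)-\nu l^2/2 .
$$

**PROOF.** By Taylor's formula,

$$
D(x,y)=\int_0^l(l-t)\varphi''(t)\,dt,\qquad D(y,x)=\int_0^l(l-t)\varphi''(l-t)\,dt .
$$

Gronwall's inequality, applied to $\varphi''+\nu$, gives $\varphi''(t)+\nu\ge e^{-cl}\varphi''(l-t)$. Multiply by $l-t$ and integrate. $\square$

For $\nu=0$ the hypothesis is Bach's modified self-concordance inequality [1]. Functions with that property therefore satisfy Condition 2 with $\eta=0$.

For the constraint (1.2), let $\Sigma$ be the covariance matrix of $\xi$. Let $\Delta\ge1$ be such that

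$$
|\Sigma^{-1/2}T(x-y)|\le\Delta\qquad\text{for all }x,y\in P^1.\tag{2.3}
$$

**THEOREM 4.** *A normal probabilistic constraint satisfies Condition 1 whenever*

$$
\Lambda\ge\frac{\Delta\,(1+\log(1/p))}{\log(h(z^1)/p)} .\tag{2.4}
$$

*For such $\Lambda$ and every $a\ge1$, it satisfies Condition 2 with $\kappa=3\Delta a$ and $\eta=\Lambda^2e^{-a^2}$.*

**PROOF.** Put $d=\log(h(z^1)/p)$ and $l=|\Sigma^{-1/2}T(x-y)|$. Then $l\le\Delta\|x-y\|\le\Delta$. If $l=0$, then $h$ is constant on the segment joining $x$ and $y$. Otherwise we parametrize the segment by $[0,l]$, and Theorem 2 applies to $\varphi=-\log h$ on it.

At a feasible point we have $0\le\varphi\le\log(1/p)$, and hence $|\varphi'|\le\sqrt{2\log(1/p)}\le1+\log(1/p)$. This gives Condition 1.

Put $\nu=e^{-a^2}$. The function $u\sqrt{\log(1/u)}$ increases on $(0,\nu]$. Treating the cases $\varphi''\ge\nu$ and $\varphi''<\nu$ separately, we obtain from (2.1) that $|\varphi'''|\le3a(\varphi''+\nu)$. Theorem 3, applied to $\log h$, now gives Condition 2 for $g$ with $\kappa=3\Delta a$ and with the additive term $\nu\Delta^2/(2d)$. This term is at most $\Lambda^2\nu$, because $\Lambda\ge\Delta$ and $\Lambda\ge\Delta/d$. $\square$

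## 3 Solution of problem (1.1)

The next theorem is our main result. Its proof compares two quantities.

The first is a weighted slack of the old cuts at the interior point. Because $D$ is nearly symmetric, the slack of a new cut almost compensates for the loss of weight of the old ones. Unless the gap decreases, the relative loss in one iteration is only of order $\beta^2$. There is a gain whenever $x^r$ lies well inside the old cuts.

The second is the volume of a body spanned by the gradients. If the search direction is almost parallel to the old cuts, this volume grows. The volume is bounded, so gains in the first quantity must be frequent.

**THEOREM 5.** *Assume Conditions 1 and 2. Let $\beta_r=\beta$ be constant, $0<\beta\le1/(100ns^2)$. For $0<\varepsilon<1$ put*

$$
L=\log(1/\varepsilon),\qquad A=(1+\kappa)L+\log(3\Lambda),\qquad N=\lceil A/\beta^2\rceil ,
$$

*and assume that $\eta\le\beta e^{-9A}$. Then, however the minimizers in Step 1 are chosen, either the method stops at an optimal solution within $N$ iterations or $\Gamma_{N+1}\le\varepsilon\Gamma_1$.*

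**PROOF.** Suppose that neither happens. By (1.4),

$$
\beta\sum_{r=1}^N\lambda_r\le L.\tag{3.1}
$$

At every $y^r$ some constraint is active. Hence one of the functions $g_1,\dots,g_s$ vanishes at $y^r$ for at least $N/s$ indices $r\le N$. Call it $g$, and put

$$
\delta_r=g(y^r)\ge0,\qquad a_r=\nabla g(y^r),\qquad \ell_r(x)=\delta_r+a_r(x-y^r).
$$

Thus $\ell_r(x)=g(x)+D(x,y^r)$. Every $\ell_j$ is nonnegative at the feasible points, and $\ell_j(x^r)\ge0$ for $j<r$.

*(a) The weighted slack.* By (1.3),

$$
z^r=(1-\beta)^{r-1}z^1+\sum_{j<r}w_{rj}y^j,\qquad w_{rj}=\beta(1-\beta)^{r-1-j}.
$$

We discount the old cuts according to the distance travelled. Put

$$
t_r=e^{-\kappa\lambda_r},\qquad \theta_{rj}=t_j\prod_{i=j}^{r-1}t_i^{\beta}.
$$

Since $\|y^i-z^i\|\le\lambda_i$ and $\|z^{i+1}-z^i\|\le\beta\lambda_i$, the triangle inequality gives

$$
e^{-\kappa\|y^j-y^r\|}\ge t_r\theta_{rj},\qquad j<r.\tag{3.2}
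$$

Define an affine function $\sigma_r$ and numbers $b_r$, $W_r$ by

$$
\sigma_r=\sum_{j<r}w_{rj}\theta_{rj}\ell_j,\qquad 
b_r=(1-\beta)^{r-1}+\sum_{j<r}w_{rj}\delta_j,\qquad 
W_r=\sigma_r(z^r)+b_r .
$$

We have $W_1=1$, and Condition 1 gives $0<W_r\le3\Lambda$. Moreover,

$$
\sigma_{r+1}=t_r^\beta[(1-\beta)\sigma_r+\beta t_r\ell_r],\qquad b_{r+1}=(1-\beta)b_r+\beta\delta_r.\tag{3.3}
$$

Now evaluate the new cut at $z^r$. Using $\ell_r(z^1)\ge1$, then Condition 2 with (3.2), and finally $D(y^r,y^j)=\ell_j(y^r)-\delta_r$, we obtain

$$
\begin{aligned}
\ell_r(z^r)&\ge b_r+\sum_{j<r}w_{rj}D(y^j,y^r)\\
&\ge b_r+t_r\sum_{j<r}w_{rj}\theta_{rj}D(y^r,y^j)-\eta\\
&\ge b_r+t_r\sigma_r(y^r)-\delta_r-\eta .
\end{aligned}\tag{3.4}
$$

In the following computation we omit the index $r$. From (1.3), (3.3) and (3.4),

$$
\begin{aligned}
t^{-\beta}W_{r+1}&\ge(1-\beta)\{(1-\beta)\sigma(z)+\beta\sigma(y)+\beta t\ell(z)+b\}+\beta\delta\\
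&\ge(1-\beta)\{(1-\beta)\sigma(z)+\beta(1+t^2)\sigma(y)+(1+\beta t)b-\beta\eta\}.
\end{aligned}
$$

Introduce the nonnegative numbers

$$
\gamma_r=\min\{1,\ \lambda_r\sigma_r(x^r)/W_r\},\qquad \mu_r=1-t_r(1-\lambda_r).
$$

Then $\mu\le\min\{1,(1+\kappa)\lambda\}$, $t\ge1-\mu$ and $\sigma(y)\ge(1-\lambda)\sigma(z)+\gamma W$. Using also $1+t^2\ge2t$, we find that if $\eta\le\beta W_r$, then

$$
W_{r+1}/W_r\ge t^\beta(1-\beta)\{1+\beta(1+\gamma-2\mu)-\beta^2\}.
$$

The last factor differs from $1$ by at most $2\beta$. The inequality $\log(1+u)\ge u-u^2$, valid for $u\ge-1/2$, therefore gives

$$
\log W_{r+1}-\log W_r\ge\beta\gamma_r-3(1+\kappa)\beta\lambda_r-6\beta^2.\tag{3.5}
$$

The proviso $\eta\le\beta W_r$ holds for all $r\le N$, by induction. Indeed, (3.1) and (3.5) for the earlier indices give

$$
\log W_r\ge-3(1+\kappa)L-6\beta^2(N-1)\ge-9A .
$$

Summing (3.5), and using (3.1) and $A\le\beta^2N$, we conclude that

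$$
\beta\sum_{r=1}^N[\gamma_r+(1+\kappa)\lambda_r]\le\log(3\Lambda)+4(1+\kappa)L+6\beta^2N\le10\beta^2N.\tag{3.6}
$$

*(b) The volume.* Let $Z$ be a convex body symmetric about the origin. Let $u\ne0$ be a vector such that $a\cdot u\le H$ for all $a\in Z$. Then for every vector $v$,

$$
\operatorname{vol}(Z+[-v,v])\ge(1+|v\cdot u|/H)\operatorname{vol}Z .\tag{3.7}
$$

Indeed, a chord of $Z$ parallel to $v$ has length at most $2H|v|/|v\cdot u|$, and adding the segment lengthens it by $2|v|$.

Let $Z_1$ be the unit ball of $\|\cdot\|_*$. In analogy with (3.3), put

$$
Z_{r+1}=t_r^\beta\big((1-\beta)Z_r+\beta t_r[-a_r,a_r]\big).
$$

By Condition 1, $Z_r\subset\Lambda Z_1$. In every iteration

$$
\operatorname{vol}Z_{r+1}\ge t_r^{\beta n}(1-\beta)^n\operatorname{vol}Z_r .\tag{3.8}
$$

Call the index $r$ *flat* if $\delta_r=0$ and

$$
\gamma_r+(1+\kappa)\lambda_r\le\frac1{5ns}.\tag{3.9}
$$

Let $r$ be flat and put $u=y^r-z^r=\lambda_r(x^r-z^r)$. For $j<r$,

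$$
|a_j\cdot u|=\lambda_r|\ell_j(x^r)-\ell_j(z^r)|\le\lambda_r[\ell_j(x^r)+\ell_j(z^r)].
$$

The body $Z_r$ is the sum of the segments $w_{rj}\theta_{rj}[-a_j,a_j]$ and of a multiple of $Z_1$ whose coefficient is at most $(1-\beta)^{r-1}\le b_r$. Since $\|u\|\le\lambda_r$ and $\gamma_r<1$, it follows that

$$
\max_{a\in Z_r}a\cdot u\le\lambda_r[\sigma_r(x^r)+\sigma_r(z^r)+b_r]=(\gamma_r+\lambda_r)W_r\le\frac{W_r}{5ns}.
$$

On the other hand, $\delta_r=0$ and $\mu_r\le1/5$, so (3.4) gives

$$
t_r|a_r\cdot u|=t_r\ell_r(z^r)\ge(1-\mu_r)(1-\mu_r-\beta)W_r\ge\tfrac35W_r .
$$

By (3.7), for a flat index the right-hand side of (3.8) may be multiplied by $1+3ns\beta$. This factor is at least $e^{2.5ns\beta}$, because $ns\beta\le0.01$.

Let $F$ be the number of flat indices $r\le N$. Comparing the volumes of $Z_{N+1}$ and $Z_1$, and using (3.1), we get

$$
2.5\,ns\beta F\le n\log\Lambda+n\kappa L-nN\log(1-\beta)\le n(A+1.01\beta N)\le1.02\,n\beta N .
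$$

Thus $F<N/(2s)$.

*(c) Conclusion.* At least $N/s$ indices have $\delta_r=0$. So more than $N/(2s)$ indices violate (3.9), and

$$
\sum_{r=1}^N[\gamma_r+(1+\kappa)\lambda_r]>\frac N{10ns^2}\ge10\beta N .
$$

This contradicts (3.6). $\square$

**THEOREM 6.** *Let $\beta_r=1/(100ns^2)$ and $0<\varepsilon\le1/2$, and let $\Lambda$ satisfy Condition 1. If $g_1,\dots,g_s$ are concave quadratic functions, the method stops or reaches $\Gamma_r\le\varepsilon\Gamma_1$ within*

$$
O\big(n^2s^4\log(\Lambda/\varepsilon)\big)
$$

*iterations. If each constraint is either concave quadratic or a normal probabilistic constraint satisfying (2.3) and (2.4), the same holds within*

$$
O\big(n^2s^4[\Delta^2\log^2(1/\varepsilon)+\log(ns\Lambda)]\big)
$$

*iterations. The implied constants are absolute.*

**PROOF.** The first assertion is Theorem 5 with $\kappa=\eta=0$. For the second, put

$$
B=11\log(3\Lambda)+\log(1/\beta),\qquad a=36\Delta L+\sqrt B ,
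$$

and take $\kappa$ and $\eta$ from Theorem 4. Since $1+\kappa\le4\Delta a$, we have

$$
9A+2\log\Lambda+\log(1/\beta)\le36\Delta La+B\le a^2 .
$$

Hence $\eta=\Lambda^2e^{-a^2}\le\beta e^{-9A}$. Theorem 5 applies and gives $N\le\lceil a^2/(9\beta^2)\rceil$. $\square$

The dimension of $\xi$ and the number of inequalities defining $S$ do not appear in this bound, and no lower bound on curvature is required. This matters in the flood control model, where $S$ may have exponentially many facets.

In that model [12], $n$ reservoirs with capacities $0\le K_i\le V_i$ lie on edges of a rooted river tree, one of them on the edge entering the root. Random water quantities enter at the terminal vertices. Each reservoir passes downstream whatever exceeds its capacity. Let $h(K)$ be the probability that no water reaches the root. A cost is to be minimized subject to $h(K)\ge p$.

We say that a reservoir has a *local inflow* if water from some terminal vertex reaches it without passing another reservoir. All five reservoirs in the example of [12] have one.

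**THEOREM 7.** *Assume that the inputs have a nondegenerate joint normal distribution, every reservoir has a local inflow, the cost is convex and continuous, all $V_i$ are positive and $h(V)>p$. Then $h(K)\ge p$ has the form (1.2), with $T$ the unit matrix. Started from $z^1=V$ with $\beta_r=1/(100n)$, the method stops or reaches $\Gamma_r\le\varepsilon\Gamma_1$, where $0<\varepsilon\le1/2$, within*

$$
O\big(n^2[\Delta^2\log^2(1/\varepsilon)+\log(n\Lambda)]\big)
$$

*iterations. Here $\Delta$ and $\Lambda$ are given by (2.3) and (2.4) for the box $0\le K\le V$.*

**PROOF.** Let $\zeta_i$ be the sum of the inputs for which reservoir $i$ is the first one reached. These sums run over disjoint nonempty sets, so $\zeta$ is a nondegenerate normal vector. The overflow of reservoir $i$ is

$$
o_i=\max\Big(0,\ \zeta_i-K_i+\sum_j o_j\Big),
$$

where $j$ runs over the reservoirs immediately upstream. By induction, $o_i$ is a convex function of $K-\zeta$. The last overflow therefore vanishes exactly when $K-\zeta$ lies in a certain convex set, and this set contains the nonnegative orthant. Apply Theorem 6 with $s=1$ and $\xi=-\zeta$. $\square$

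We turn to the rule $\beta_r=1/(r+1)$. Here only the convexity of the feasible set is needed, so the result also covers the multivariate gamma inputs of [12]. The proof measures the depth of a point by the entropy of a distribution having that point as its mean. This idea is familiar from the entropic barrier [4].

**THEOREM 8.** *Let the nonlinear constraints be replaced by $x\in C$, where $C$ is a closed convex set containing $z^1$ in its interior. In Step 2 add any supporting half-space of $C$ at $y^r$. If $\beta_r\to0$ and $\sum\beta_r=\infty$, then either the method stops at an optimal solution or*

$$
\Gamma_{r+1}\le\Gamma_1\exp\{-(1-o(1))(\beta_1+\dots+\beta_r)\}.
$$

*In particular, $\Gamma_r\le\Gamma_1r^{-1+o(1)}$ for $\beta_r=1/(r+1)$. The term $o(1)$ may depend on the problem.*

**PROOF.** Suppose that the method does not stop. Write the cuts as $\ell_r\ge0$. Thus $\ell_r(y^r)=0$ and $\ell_r>0$ in the interior of $C$, which contains every $z^k$. Fix $0<\alpha<1$, put $\tau=\alpha/32$, and call $k$ *short* if $\lambda_k\le1-\alpha$. By (1.4), and since $\alpha$ is arbitrary, it suffices to prove that the short indices carry a vanishing proportion of $\beta_1+\dots+\beta_r$.

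Discard finitely many indices, so that $\beta_k\le1/16$ for the remaining ones. Divide these into consecutive blocks, in each of which the sum of the $\beta_k$ lies between $1/4$ and $1/2$. Consider a block $I$ which carries the interior point from $z$ to $z'$. Then

$$
z'=(1-\omega)z+\sum_{k\in I}\omega_ky^k,\qquad \tfrac12\beta_k\le\omega_k\le\beta_k,\qquad \omega=\sum_{k\in I}\omega_k\in[\tfrac18,\tfrac12].
$$

Let $X$ be a random point of $C$ with mean $z$ and finite differential entropy $H(X)$. For the first block we take $X$ uniform in a small ball. Let $J$ be independent of $X$, with $\mathbb P(J=k)=\omega_k/\omega$, and put

$$
X'=\omega y^J+\tau X+(1-\omega-\tau)z .
$$

Then $X'$ lies in $C$ and has mean $z'$. We use it for the next block. If $\mathcal I$ denotes the mutual information of $J$ and $X'$, then

$$
H(X')=H(X)+n\log\tau+\mathcal I.\tag{3.10}
$$

We now guess $J$ from $X'$. The numbers $\omega\ell_j(y^J)+\tau\ell_j(X)$ are functions of $X'$. Let $\hat J$ be the first $j\in I$ for which this number is smaller than $2\tau\ell_j(z)$, and let $\hat J$ be a fixed index if there is none.

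Suppose that $J=k$ is short. For $j<k$ we have $\ell_j(x^k)\ge0$. Also, $z^k$ is a convex combination of points of $C$ in which $z$ has weight at least $1/2$. Hence

$$
\omega\ell_j(y^k)\ge\omega\alpha\,\ell_j(z^k)\ge\frac{\alpha}{16}\ell_j(z)=2\tau\ell_j(z),
$$

so no $j<k$ is selected. The index $k$ is selected if $\ell_k(X)<2\ell_k(z)$, and by Markov's inequality this has probability at least $1/2$. Thus $\mathbb P(\hat J=J)\ge\pi/2$, where $\pi$ is the probability that $J$ is short.

Put $q=8\max_{k\in I}\beta_k$, so that $\mathbb P(J=k)\le q\le1/2$ for all $k$. Fano's inequality, in the form given in [7], yields

$$
\mathcal I\ge\mathbb P(\hat J=J)\log(1/q)-\log2\ge\frac\pi2\log(1/q)-\log 2 .
$$

All our random points lie in the convex hull of $P^1$ and the initial ball, so their entropies are bounded above. Summing (3.10) over the first $m$ blocks gives $\sum_{i\le m}\pi_i\log(1/q_i)=O(m)$. Since $q_i\to0$, it follows that $\sum_{i\le m}\pi_i=o(m)$.

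In block $i$, the $\beta_k$ with short indices add up to at most $2\omega\pi_i\le\pi_i$, while all the $\beta_k$ add up to at least $1/4$. The assertion follows. $\square$

The exponent $-1$ cannot be improved. For $\beta_r=1/(r+1)$ the point $z^r$ is the arithmetic mean of $z^1,y^1,\dots,y^{r-1}$. For a linear objective, its error is therefore at least $1/r$ times the error of $z^1$.

## 4 Examples

The two examples show that in Theorem 6 the step can be neither omitted nor taken large. In both we maximize the first coordinate over the unit ball of $\mathbb R^n$. The ball is given by a quadratic constraint. It is also given by the normal probabilistic constraint $\mathbb P(|x+\xi|\le1)\ge\mathbb P(|e+\xi|\le1)$, where $\xi$ is standard normal and $|e|=1$. In either description the cut at $y^j$ is $y^j\cdot x\le1$.

The polyhedron $P^1$ will be a box containing the ball, with first side $[-1,1]$. Every point of $P^r$ with first coordinate $1$ is then optimal in Step 1. Like the example for Kelley's method in [10], our examples use the freedom to choose among these points. The theorems of Section 3 hold for every such choice.

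**Example 1. A fixed interior point.** Let $\beta_r=0$, $z^1=0$ and $P^1=[-1,1]^n$. Take a maximal family of unit vectors $v_1,\dots,v_M\in\mathbb R^{n-1}$ whose pairwise inner products are at most $0.4$. The caps $\{v\mid v\cdot v_j>0.4\}$ cover the sphere, and each has normalized measure at most $e^{-0.08(n-1)}$ [2, Lemma 2.2]. Hence $M\ge e^{0.08(n-1)}$.

Choose $x^r=(1,v_r)$. Then $y^r=x^r/\sqrt2$. The choice is admissible, because $y^j\cdot x^r\le1.4/\sqrt2<1$ for $j<r$. After $M$ iterations the best feasible value found is still $1/\sqrt2$, while the optimum is $1$.

For the same data, $g=1-|x|^2$ satisfies Condition 1 with $\Lambda=4\sqrt n$. With $\beta_r=1/(100n)$, Theorem 6 gives accuracy $\varepsilon$ in $O(n^2\log(n/\varepsilon))$ iterations.

**Example 2. A large constant step.** Let $\beta_r=\beta\in(0,1)$, and assume that

$$
q=n-2\ge\beta^{-2}+\beta^{-1}.
$$

This holds if $\beta\ge\sqrt{2/(n-2)}$. For $\beta=0.5$ it holds when $n\ge8$.

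We choose a small $\alpha>0$ first and a small $\tau>0$ afterwards. Put

$$
\varrho=1-\alpha,\qquad c^2=\alpha^2/\beta^3,\qquad w_i=\beta(1-\beta)^{i-1},\qquad b(\varrho)=\sum_{i\ge1}w_i\varrho^{-i}-1=\frac{1-\varrho}{\beta-1+\varrho}.
$$

Let $e_k$ be the coordinate vectors of $\mathbb R^q$, indexed modulo $q$. For all integers $k$ define

$$
p^k=\tau\varrho^k(-1,ce_k)\in\mathbb R^{q+1},\qquad \zeta^k=\sum_{i\ge1}w_ip^{k-i},
$$

$$
m_k=\tfrac12\sum_{i\ge1}w_i|p^{k-i}|^2=\tfrac12|p^k|^2(1+b(\varrho^2)).
$$

We take

$$
z^1=(\zeta^1,1-m_1),\qquad y^k=\big(p^k,\sqrt{1-|p^k|^2}\big),\quad k\ge1 .
$$

By strict convexity $|\zeta^1|^2<2m_1$. Both sides are proportional to $\tau^2$, so $z^1$ is interior to the ball for small $\tau$. The sequences $\zeta^k$ and $m_k$ obey recursions of the form (1.3), which gives

$$
z^k=\big(\zeta^k,\ 1-m_k(1+O(\tau^2))\big)
$$

uniformly in $k$.

Let $1\le j<k$ and $d=k-j$. Put $\chi_d=1$ if $q$ divides $d$, and $\chi_d=0$ otherwise. Computing the inner product coordinate by coordinate, we get, uniformly in $j$ and $k$,

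$$
\frac{y^j\cdot(y^k-z^k)}{\tau^2\varrho^{2k}}\le R_d+O(\tau^2),\qquad 
R_d=\tfrac12(1+c^2)b(\varrho^2)-\varrho^{-d}[b(\varrho)+c^2w_d-c^2\chi_d].
$$

For $d<q$, expansion in powers of $\alpha$ gives

$$
R_d=-\frac{\alpha^2}{\beta^2}\Big[(1-\beta)^{d-1}+d\beta-1+\frac\beta2\Big]+O(\alpha^3),
$$

and the bracket is at least $3\beta/2$ by Bernoulli's inequality. For $d\ge q$ and small $\alpha$,

$$
R_d\le\tfrac12(1+c^2)b(\varrho^2)-\varrho^{-q}[b(\varrho)-c^2]=-\frac{\alpha^2}{\beta^2}\Big[q\beta-\frac1\beta-1+\frac\beta2\Big]+O(\alpha^3),
$$

and the last bracket is at least $\beta/2$. Thus $\sup_dR_d<0$ for small $\alpha$. For small $\tau$ we then have

$$
y^j\cdot(y^k-z^k)\le0\qquad\text{for all }1\le j<k.\tag{4.1}
$$

The vector $y^k-z^k$ has first coordinate $\tau\varrho^kb(\varrho)>0$ and length $O(\tau\varrho^k)$. The half-line from $z^k$ through $y^k$ therefore reaches first coordinate $1$ at a point $x^k$ beyond $y^k$, and the sequence $x^k$ is bounded. Choose the remaining sides of the box $P^1$ long enough to contain it.

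By (4.1), $y^j\cdot x^k\le y^j\cdot z^k<1$ for $j<k$. Hence $x^k$ is optimal in Step 1, and Step 2 produces $y^k$. We have constructed an infinite run of the method in which $z^k$ and $y^k$ converge to the boundary point $(0,\dots,0,1)$. The objective value there is $0$, while the optimum is $1$.

Thus, when any minimizer is allowed in Step 1, no positive constant step ensures convergence to the optimum in all dimensions. By Theorem 8, the decreasing steps of Prékopa and Szántai do ensure it.

## References

[1] BACH, F. (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, **4**, 384–414.

[2] BALL, K. (1997). An elementary introduction to modern convex geometry. In: *Flavors of Geometry*, MSRI Publications **31**, 1–58.

[3] BEN-AMEUR, W. and J. NETO (2007). Acceleration of cutting-plane and column generation algorithms: applications to network design. *Networks*, **49**, 3–17.

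[4] BUBECK, S. and R. ELDAN (2019). The entropic barrier: exponential families, log-concave geometry, and self-concordance. *Mathematics of Operations Research*, **44**, 264–276.

[5] DADUSH, D., C. HOJNY, S. HUIBERTS and S. WELTGE (2020). A simple method for convex optimization in the oracle model. arXiv:2011.08557.

[6] FÁBIÁN, C. I. (2021). Gaining traction: on the convergence of an inner approximation scheme for probability maximization. *Central European Journal of Operations Research*, **29**, 491–519.

[7] HAN, T. S. and S. VERDÚ (1994). Generalizing the Fano inequality. *IEEE Transactions on Information Theory*, **40**, 1247–1251.

[8] KELLEY, J. E. (1960). The cutting-plane method for solving convex programs. *Journal of the Society for Industrial and Applied Mathematics*, **8**, 703–712.

[9] KRONQVIST, J., A. LUNDELL and T. WESTERLUND (2016). The extended supporting hyperplane algorithm for convex mixed-integer nonlinear programming. *Journal of Global Optimization*, **64**, 249–272.

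[10] NESTEROV, Yu. (2004). *Introductory Lectures on Convex Optimization* (Kluwer, Boston).

[11] PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, **34**, 335–343.

[12] PRÉKOPA, A. and T. SZÁNTAI (1978). Flood control reservoir system design using stochastic programming. *Mathematical Programming Study*, **9**, 138–151.

[13] SAUMARD, A. (2019). Weighted Poincaré inequalities, concentration inequalities and tail bounds related to Stein kernels in dimension one. *Bernoulli*, **25**, 3978–4006.

[14] SERRANO, F., R. SCHWARZ and A. GLEIXNER (2019). On the relation between the extended supporting hyperplane algorithm and Kelley's cutting plane algorithm. arXiv:1905.08157.

[15] TOPKIS, D. M. (1982). A cutting-plane algorithm with linear and geometric rates of convergence. *Journal of Optimization Theory and Applications*, **36**, 1–22.

[16] VAIDYA, P. M. (1996). A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, **73**, 291–341.

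[17] VEINOTT, A. F. (1967). The supporting hyperplane method for unimodal programming. *Operations Research*, **15**, 147–152.
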